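# A Square-Root Law for Deletable Facts in One-Layer Split Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A decoder whose attention layer outputs the rule statistics and $d_\perp$ linear residual coordinates can memorize facts at negligible excess risk, and can delete them by zeroing weights. The known construction spends three neurons per fact. We determine, up to logarithmic factors, how many neurons deletability needs. For Gaussian prompts and polynomially bounded sizes and weights, $W$ neurons on this backbone store $\tilde\Omega(Wd_\perp)$ facts. If each fact must have a fixed mask of weights, so that ablating any collection of masks deletes those facts, the capacity is $\tilde\Theta(W\sqrt{d_\perp})$. The impossibility half allows overlapping masks of any size and approximate deletion. It follows from an information inequality: a procedure that deletes a random half of $m$ facts from such a decoder, given only their names, must retain on average about $m/W$ nats per prompt. The price depends on attention. With $d$ heads and $d$ neurons in dimension $d$, the deletable capacity is $\tilde\Theta(d^{3/2})$ for split decoders, $\tilde O(d^{7/4})$ for fully trainable linear attention, and $\tilde\Theta(d^2)$ for rectified attention.

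## 1. Introduction

A model that memorizes a sensitive fact may later be asked to give it up. The simplest arrangement would assign the fact some weights and remove them on request. Efficient storage pulls the other way, because a layer near capacity keeps many facts in every neuron. Can a layer be full and still have a removable place for each fact?

The paper *Bayes-Optimal Coexistence via Fact Localizability in Trainable-Feature Decoder-Only Transformers*, cited as [FL], makes this question precise. Building on the rules-and-facts model of Farné et al. (2026), it separates exact memorization, vanishing excess rule risk and structural deletability. It obtains all three with $3m$ neurons for $m$ facts, on a residual block of dimension $d_\perp$. Memorization alone needs only order $m/d_\perp$ neurons (Baum, 1988; Bubeck et al., 2020). This leaves a factor $d_\perp$ that might be the cost of deletability or an artifact of the construction.

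We show that, up to logarithms, the true cost is the square root of this factor. Throughout, prompts are independent Gaussians and weights are bounded. Tildes hide logarithmic factors when all sizes and weight bounds are polynomial in $d_\perp$.

**Contributions.**

- Theorem 3.1 bounds what any name-based deletion procedure can achieve in a split or linear-attention decoder, in terms of the width and the information retained about the prompts.
- Theorem 3.3 deduces that a split decoder with $W$ neurons and $P$ adjustable parameters has at most $\tilde O(\sqrt{WP})$ facts deletable by fixed masks. Learning a better linear basis for the residual block does not evade this bound.
- Theorem 3.4 attains the bound on the backbone of [FL]. It uses $3m/\sqrt{d_\perp}+2$ neurons, deletes exactly, and has vanishing excess risk after every deletion.
- Theorem 3.5 shows that fact-dependent rectified attention removes the price, with one weight per mask.

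## 2. Setup and Definitions

We use the decoder of [FL]. An input $X=(x_1,\dots,x_L)\in\mathbb R^n$, with $n=dL$ and $d,L\ge2$, has the standard Gaussian law $\gamma$. Put $z_t=(x_t,e_t)\in\mathbb R^{d+L}$; its first $d$ coordinates are the *content* coordinates. The $H$ heads and the output are

$$A_h(X)=\sum_{t<L}\psi\big(\langle q_h,z_L\rangle\langle k_h,z_t\rangle\big)\langle v_h,z_t\rangle,$$

$$f_\Theta(X)=c+\langle w,A(X)\rangle+\sum_{j=1}^W\alpha_j\,\sigma\big(\langle b_j,A(X)\rangle-\tau_j\big).$$

Here $\sigma$ is the ReLU, and $\psi$ is Lipschitz and not identically zero, with $\psi(0)=0$. All coordinates of $\Theta$ lie in $[-B,B]$, where $B\ge1$.

The Bayes rule $f^\star$ is a bounded linear combination of $r\le H$ heads $S^\star$ whose parameters have bounded norm. The excess squared risk of $f$ is $\|f-f^\star\|^2_{L^2(\gamma)}$. Constants $c,C>0$ in estimates depend only on $L$, $r$, $\psi$ and these teacher bounds.

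**Two classes.** Our impossibility results concern the following classes, each with an exponent $\kappa$.

- The *split class* ($\kappa=1$): for $h>r$, the content coordinates of $q_h$ and $k_h$ are zero. These heads attend by position and are affine in $X$. Everything else is unrestricted.
- The *linear-attention class* ($\kappa=3$): $\psi(u)=u$, and all heads are unrestricted.

The split class contains the backbone of [FL, Theorem D.9]. After rescaling, that backbone is $A=(S^\star,Z)$, where $Z\sim\mathcal N(0,I_{d_\perp})$ consists of $d_\perp\le d-3r$ linear coordinates of $x_1$.

**Facts.** The prompts $X^1,\dots,X^m$ are i.i.d. with law $\gamma$. Fact $\mu$ has value $f^\star(X^\mu)+\delta_\mu$, with deterministic $|\delta_\mu|\le1$. We write

$$\lambda=\log(2mdHWB).$$

**Selectivity.** Let $f_U$ be the predictor returned for the request to delete $U\subseteq[m]$. The family $(f_U)$ is *exact* if

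$$f_U(X^\mu)=f^\star(X^\mu)+\delta_\mu\mathbf 1\{\mu\notin U\}\qquad\text{for all }U,\mu .$$

This is the property in [FL, Corollary 3.6].

To cover approximate deletion, fix any $B$-Lipschitz recall scores $\rho_\mu:\mathbb R\to[0,1]$, and put $R_\mu(f,x)=\rho_\mu(f(x)-f^\star(x))$. Let $U$ contain each index independently with probability $p\in(0,\frac12]$. Define

$$\mathrm{Sel}_p=p\sum_{\mu=1}^m\Big(\mathbb E_U[R_\mu(f_U,X^\mu)\mid\mu\notin U]-\mathbb E_U[R_\mu(f_U,X^\mu)\mid\mu\in U]\Big).$$

Thus $\mathrm{Sel}_p/(pm)$ is the average difference in recall between kept and deleted facts. If all $|\delta_\mu|\ge1/B$, we may take $\rho_\mu(u)=(1-|u-\delta_\mu|/|\delta_\mu|)_+$. An exact family then has $\mathrm{Sel}_p=pm$.

**Deletion by name.** A *mechanism* computes a possibly random state $\Omega$ from the facts. Given an independent request $U$, it returns a decoder whose parameters are a measurable function of $(\Omega,U)$. It may rebuild the entire network. Its *retained information* is the mutual information $I=I(\Omega;X^1,\dots,X^m)$.

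**Deletion by masks.** Fix a set of $P\ge1$ *open* parameter coordinates, possibly all of them. The others are frozen at values independent of the prompts. A *mask scheme* consists of:

- two parameter vectors $\Theta,\Theta'$ of the class, both with the frozen values;
- sets $M_1,\dots,M_m$ of open coordinates.

The predictor $f_U$ uses $\Theta'$ on $\bigcup_{\mu\in U}M_\mu$ and $\Theta$ elsewhere. *Zeroing* is the case in which $\Theta'$ vanishes on the open coordinates. The scheme may depend arbitrarily on all the facts, and masks may overlap and have any size.

## 3. Main Results

### 3.1. Deletion by Name Requires Memory of the Prompts

**Theorem 3.1 (Deletion–information inequality).** Consider a mechanism with $I<\infty$ and with outputs in the split class or the linear-attention class. Put $Q=2+p(I+m)$. Then

$$\mathbb E\,\mathrm{Sel}_p\le C\,(W\lambda)^{\frac1{\kappa+1}}\;Q^{\frac\kappa{\kappa+1}}\;(\log Q)^{1+\kappa/2}.$$

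The input dimension and the number of heads enter only through a logarithm.

**Corollary 3.2.** In the split class, if $\mathbb E\,\mathrm{Sel}_{1/2}\ge m/4$, then

$$\frac Im+1\ge\frac{c\,m}{W\lambda^4}.$$

### 3.2. Fixed Masks Delete Few Facts

**Theorem 3.3 (Mask bound).** Fix one of the two classes, the rate $p$, the scores, the open coordinates and the frozen values. With probability at least $1-d^{-W}$ over the prompts, all mask schemes simultaneously satisfy

$$\mathrm{Sel}_p\le C\lambda^{\kappa+2}\,W^{\frac1{\kappa+1}}(P+pm)^{\frac\kappa{\kappa+1}}.$$

If all $|\delta_\mu|\ge1/B$, then with the same probability an exact scheme exists only if

$$m\le C\lambda^3\sqrt{WP}\quad\text{(split)},\qquad m\le C\lambda^5\,W^{1/4}P^{3/4}\quad\text{(linear attention)}.$$

Freeze the backbone $(S^\star,Z)$ and open the whole readout and MLP. Then $P\le CWd_\perp$, so

$$m\le C\lambda^3\,W\sqrt{d_\perp}.$$

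### 3.3. The Square-Root Law Is Attained

**Theorem 3.4 (Storage and deletion on the split backbone).** Use the backbone $(S^\star,Z)$, with $d_\perp\ge2500$ and $B\ge C\sqrt{d_\perp}$.

(i) Let $s\le d_\perp/4$ be a positive integer, let $W\ge m/s+2$, and put $\varepsilon=Cm^2d_\perp e^{-cd_\perp/s}$. With probability at least $1-\varepsilon$, some decoder memorizes all facts exactly with excess risk at most $\varepsilon$.

(ii) Let $W\ge3m/\sqrt{d_\perp}+2$, and put $\varepsilon=Cm^2e^{-c\sqrt{d_\perp}}$. With probability at least $1-\varepsilon$, there is an exact zeroing scheme whose masks are disjoint sets of MLP input weights. Every $f_U$ has excess risk at most $\varepsilon$.

Part (i) is the baseline: Bayes-optimal coexistence alone needs only $\tilde O(m/d_\perp+1)$ neurons. The additional factor $\sqrt{d_\perp}$ is due to deletability.

### 3.4. Rectified Attention Removes the Price

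**Theorem 3.5 (One weight per fact).** Suppose that $\psi$ vanishes on $(-\infty,0]$ and $\psi(1)=1$, and allow unrestricted heads. Let $s\le d/4$ be a positive integer, and assume

$$H\ge r+3\lceil m/s\rceil,\qquad W\ge2s,\qquad B\ge Cs^2 .$$

Put $\varepsilon=(md)^Ce^{-cd/s}$. With probability at least $1-\varepsilon$, there is an exact zeroing scheme in which each mask is one weight. Every $f_U$ has excess risk at most $\varepsilon$.

**Corollary 3.6 (Square decoders).** Let $H=W=d$, $B=d^3$ and $\delta_\mu\in\{\pm1\}$, with all parameters open. The following bounds on the number of facts hold with probability tending to one as $d\to\infty$.

| Class | Requirement | Achievable with vanishing excess risk | Upper bound |
|---|---|---|---|
| Split | Storage | $cd^2/\log d$ | |
| Split | Exact masks | $cd^{3/2}$ | $Cd^{3/2}\log^3d$ |
| Linear attention | Exact masks | $cd^{3/2}$ | $Cd^{7/4}\log^5d$ |
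| Rectified attention | Exact masks | $cd^2/\log d$ | $Cd^2$ |

At this shape, the construction of [FL] holds $\lfloor d/3\rfloor$ facts.

## 4. Proof Architecture and Implications

Counting alone cannot prove the mask bound. A layer has about $Wd$ weights, and with that many it can realize every deletion pattern on nearly $Wd$ prompts. The obstruction comes from what the deleting procedure does not know.

Suppose the state holds only $t$ nats about a prompt. The procedure then cannot distinguish that prompt from a region of Gaussian measure about $e^{-t}$. To switch the fact on and off, it must switch the whole region on and off.

Regions are much harder to switch independently than points. Any region of measure $e^{-t}$ meets a random subspace of dimension $O(t\log t)$ with probability at least one half, whatever the ambient dimension. On this subspace, a split decoder has only $\tilde O(Wt)$ effective parameters. Hence $m\lesssim Wt$, up to logarithms.

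Finally, a mask scheme has a short description. A weight that lies in many masks is almost always ablated, so only weights with few owners matter. This gives $t\approx P/m$, and therefore $m^2\lesssim WP$.

Two consequences are worth stating for a square split decoder holding $m\asymp d^2/\log d$ facts.

1. When a random half of the facts is targeted by fixed masks, the average recall of targeted and untargeted facts differs by only $O(d^{-1/2}\log^4d)$. This holds for every training method and every way of choosing the masks.
2. A rounded network that merely stores the facts carries $O(\log^2d)$ nats per prompt. A mechanism that deletes them by name must carry $\Omega(d/\log^5d)$.

## Impact Statement

In the model studied here, a full layer cannot support fixed per-fact deletion masks. The auxiliary state needed to delete from it by name also reveals far more about the prompts than storage does, so such state should be treated as sensitive. Our constructions restore outputs. They do not erase all traces of a deleted prompt from the parameters.

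## A. Novelty Boundary and Relation to Prior Theory

**Coexistence and deletion.** The model, the split backbone and the notion of exact structural deletion come from [FL]. That paper gives a construction with $3m$ neurons and no lower bound for deletability. We lower the width by a factor $\sqrt{d_\perp}$ and show that this is optimal up to logarithms. Our excess-risk bound decays exponentially in $\sqrt{d_\perp}$, whereas theirs decays exponentially in $d_\perp$.

**Storage capacity.** Assigning a group of points to a few neurons goes back to Baum (1988); see also Bubeck et al. (2020). Nichani et al. (2024) and Garcia et al. (2026) obtain near-optimal fact storage in transformer components. Theorem 3.4(i) is a simple variant of these ideas. Addressing a table by group and position, as in Theorem 3.5, is familiar from memorization with two hidden layers (Yun et al., 2019).

**Memory for unlearning.** Ghazi et al. (2023), Cherapanamjeri et al. (2025) and Radić et al. (2026) study the memory needed to reproduce the result of retraining. The principle that forgetting can require extra memory is theirs. Theorem 3.1 assumes no retraining target, and its obstruction is the width of the returned network.

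**Localization and sparse editing.** Maini et al. (2023), Cloud et al. (2024) and Ghosal et al. (2026) train models so that information can later be ablated. Wang and Jiang (2026) bound what a change of basis gains for a single sparse edit in a local response model. Theorem 3.3 concerns many simultaneous deletions in the nonlinear network.

**Tools.** Lemma C.1 is derived from the equator-sampling theorem of Klartag and Regev (2011), and follows their device of descending a random flag. The per-sample information argument in Appendix D is of a standard kind (Bu et al., 2020).

**Claims not made.**

- We prove nothing about training dynamics or softmax attention.
- The lower bounds do not cover editors that reread the prompts for each request.
- The price is measured in neurons at a given input dimension, not in the number of nonzero weights.
- For linear attention, the correct exponent between $3/2$ and $7/4$ remains open.

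## B. Decoders on a Subspace

Let $\mathbb B$ be the closed ball of radius $\sqrt n+\sqrt{2\log m}$ in $\mathbb R^n$. Gaussian concentration gives $\gamma(\mathbb B^c)\le1/m$.

**Lemma B.1.** Both classes have the following properties.

(a) For $x\in\mathbb B$, we have $|f_\Theta(x)-f_{\Theta'}(x)|\le e^{C\lambda}\|\Theta-\Theta'\|_\infty$.

(b) Put $K=CW\lambda$. For every subspace $E\subseteq\mathbb R^n$ of dimension at most $D$, where $D\ge1$, the restrictions of the class to $E\cap\mathbb B$ have a uniform $1/(Bm)$-net of size at most $\exp(KD^\kappa)$.

*Proof.* A decoder is a bounded-depth composition of products, Lipschitz maps, and sums of at most $e^{C\lambda}$ terms. On $\mathbb B$, all inputs and parameters are bounded by $e^{C\lambda}$. So are all intermediate values and their Lipschitz constants. This proves (a).

For (b), consider the $W$ preactivations and the affine readout.

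In the split class, each of these $W+1$ functions has the form

$$\langle u,(A_1,\dots,A_r)(X)\rangle+\langle v,X\rangle+c,$$

with coefficients of norm at most $e^{C\lambda}$. On $E$, only the projection of $v$ onto $E$ matters. The tokens of the points of $E$ span a subspace of $\mathbb R^d$ of dimension at most $LD$. The content vectors of the first $r$ heads matter only through their projections onto this span.

The restriction is therefore described, together with the $\alpha_j$, by at most

$$(W+1)(D+r+2)+3rL(D+1)\le CWD$$

numbers of size at most $e^{C\lambda}$. As in (a), it is $e^{C\lambda}$-Lipschitz in these numbers. A grid gives the net.

With linear attention, each of the $W+1$ functions is a polynomial of degree at most three on $E$. These polynomials form a space of dimension at most $(D+1)^3$, and ours have sup norm at most $e^{C\lambda}$ on $E\cap\mathbb B$. The volumetric bound for a ball in a normed space gives an $e^{-C\lambda}$-net of logarithmic size $O(D^3\lambda)$. Use one such net for each function and a grid for the $\alpha_j$. ∎

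**Remark B.2 (Gated MLPs).** The proofs of Theorems 3.1 and 3.3 use only Lemma B.1, continuity in the input, and the fact that the parameters form a cube. They therefore apply, with $\kappa=1$ and $f^\star=0$, to the logit

$$f(x,y)=\sum_{j\le W}\langle a_j,y\rangle\langle u_j,x\rangle\,\varphi(\langle w_j,x\rangle-\tau_j).$$

Here $\varphi$ is a fixed Lipschitz activation, and each fact has its own independent Gaussian prompt and answer embeddings $(x,y)$. Indeed, each unit reads the input through three linear forms, so the projection argument above applies.

## C. Random Sections of Small Sets

Write $\nu$ for the uniform probability measure on a sphere. For a Borel set $A\subseteq S^{j-1}$ of positive measure, let $\mathcal R(y)$ be the measure of $A$ within the equator $y^\perp\cap S^{j-1}$, divided by $\nu(A)$. For uniform $y$, we have $\mathbb E\mathcal R=1$.

We use Theorem 5.2 of Klartag and Regev (arXiv:1009.3640), applied to normalized indicators.

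> There are absolute constants $c_0,C_0>0$ with the following property. If $A'\subseteq S^{j-1}$ has positive measure and $u:=\log\frac2{\nu(A)}\cdot\log\frac2{\nu(A')}\le c_0j$, then
> $$\big|\mathbb E[\mathcal R(y)\mid y\in A']-1\big|\le C_0u/j .$$

**Lemma C.1.** Let $t\ge2$, and let $A\subseteq\mathbb R^n$ be compact with $\gamma(A)\ge e^{-t}$. A uniformly random subspace of dimension $D=\min\{n,\lceil Ct\log t\rceil\}$ meets $A$ with probability at least $1/2$.

*Proof.* We may assume $D<n$. Replace $A$ by the radial projection of $A\setminus\{0\}$ to the sphere. This is a Borel set of measure at least $e^{-t}$, and any subspace that meets it meets the original set.

*Step 1: One equator.* Consider a subset of $S^{j-1}$ of measure at least $e^{-2t}$, where $j>D$. Put

$$c_1=\min\{c_0,1/(2C_0)\},\qquad \theta=\frac{c_1j}{3t}.$$

For large $C$ we have $\theta\ge2$. Let $0<v\le1$. If $\nu(A')\ge2e^{-\theta v}$, then $u\le3t\theta v=c_1jv$. So the mean of $\mathcal R$ on $A'$ is within $v/2$ of $1$. Applying this to the two tail sets shows that

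$$\mathbb P(\mathcal R\ge1+v)\le2e^{-\theta v},\qquad\mathbb P(\mathcal R\le1-v)\le2e^{-\theta v}.\tag{1}$$

Enlarge $\{\mathcal R>3/2\}$ to a set of measure exactly $2e^{-\theta/2}$. The mean of $\mathcal R$ on that set is at most $2$, so

$$\mathbb E[\mathcal R\,\mathbf 1\{\mathcal R>3/2\}]\le4e^{-\theta/2}.$$

Let $G=\{|\mathcal R-1|\le1/2\}$. Since $\mathbb E\mathcal R=1$,

$$\mathbb E[(1-\mathcal R)\mathbf 1_G]=\mathbb E[(\mathcal R-1)\mathbf 1_{G^c}]\le4e^{-\theta/2}.$$

Integrating (1) gives $\mathbb E[(1-\mathcal R)^2\mathbf 1_G]\le8/\theta^2$. On $G$ we use the identity

$$\mathcal R^{-1}=1+(1-\mathcal R)+(1-\mathcal R)^2/\mathcal R,$$

and on $\{\mathcal R>3/2\}$ we use $\mathcal R^{-1}\le1$. This yields

$$\mathbb E\big[\mathcal R^{-1}\mathbf 1\{\mathcal R\ge\tfrac12\}\big]\le1+4e^{-\theta/2}+\frac{16}{\theta^2}\le\exp\Big(\frac{C_1t^2}{j^2}\Big),\tag{2}$$

with an absolute constant $C_1$.

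*Step 2: A random flag.* Choose $\mathbb R^n=E_n\supset E_{n-1}\supset\dots\supset E_D$, each a uniform hyperplane in its predecessor. Then $E_D$ is uniform. Let $\varrho_j$ be the measure of $A$ in the unit sphere of $E_j$.

Call a step a *crash* if $\varrho_{j-1}<\varrho_j/2$. Stop at the first crash, or when the density first falls below $e^{-2t}$. If neither happens, then $\varrho_D>0$ and $E_D$ meets $A$.

Every step taken starts from density at least $e^{-2t}$, so Step 1 applies to it. By (1), a crash has probability at most

$$\sum_{j>D}2e^{-c_1j/(6t)}\le\frac{12t}{c_1}e^{-c_1D/(6t)}\le\frac14$$

for large $C$.

Let $Y=0$ if a crash occurs. Otherwise let $Y$ be $\varrho_n$ divided by the last density reached. Successive conditioning in (2) gives

$$\mathbb EY\le\exp(C_1t^2/D)\le e^{t/4}.$$

Stopping without a crash forces $Y>e^t$. By Markov's inequality, this has probability at most $e^{-3t/4}<1/4$. ∎

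## D. Proof of the Deletion–Information Inequality

For a family $(f_U)$ and $x\in\mathbb B$, define

$$a_\mu(x)=\mathbb E_U[R_\mu(f_U,x)\mid\mu\notin U]-\mathbb E_U[R_\mu(f_U,x)\mid\mu\in U]\in[-1,1].$$

Set $a_\mu=0$ outside $\mathbb B$. The variables $\epsilon_\mu=p-\mathbf 1\{\mu\in U\}$ are independent and centered, are bounded by $1$, and have variance at most $p$. On $\mathbb B$,

$$p(1-p)\,a_\mu(x)=\mathbb E_U[\epsilon_\mu R_\mu(f_U,x)].\tag{3}$$

**Lemma D.1 (Few regions can be switched).** Let $(f_U)$ be any family in one of the two classes, and let $t\ge2$. Suppose that $J\subseteq[m]$ and $\eta_\mu\in(0,1]$ satisfy

$$\gamma\{a_\mu\ge\eta_\mu\}\ge e^{-t}\qquad(\mu\in J).$$

Then

$$p\sum_{\mu\in J}\eta_\mu^2\le CK(t\log t)^\kappa .$$

*Proof.* The sets $\{a_\mu\ge\eta_\mu\}$ are compact subsets of $\mathbb B$. By Lemma C.1 and averaging, some subspace $E$ of dimension $D\le Ct\log t$ meets them for all $\mu$ in a set $J'\subseteq J$ with

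$$V:=\sum_{\mu\in J'}\eta_\mu^2\ge\frac12\sum_{\mu\in J}\eta_\mu^2 .$$

Choose intersection points $y_\mu$, and take the net of Lemma B.1(b) on $E\cap\mathbb B$. Neither depends on the request $U$. For $g$ in the net, put

$$Y_g=\sum_{\mu\in J'}\eta_\mu\epsilon_\mu R_\mu(g,y_\mu).$$

Replacing $f_U$ by a nearest net function changes each score by at most $1/m$. Hence (3) gives

$$\frac{pV}2\le\mathbb E\sum_{\mu\in J'}\eta_\mu\epsilon_\mu R_\mu(f_U,y_\mu)\le1+\mathbb E\max_gY_g .$$

Since $e^u\le1+u+u^2$ for $|u|\le1$, each fixed $g$ satisfies $\mathbb Ee^{Y_g/4}\le e^{pV/16}$. By Jensen's inequality,

$$\mathbb E\max_gY_g\le4\log\sum_g\mathbb Ee^{Y_g/4}\le4KD^\kappa+\frac{pV}4 .$$

Thus $pV\le4+16KD^\kappa$. ∎

**Proof of Theorem 3.1.**

*Step 1: Information controls the size of the regions.* Each state $\omega$ defines a family, and hence functions $a_\mu(\omega,\cdot)$. Put

$$\pi_\mu(\omega,x)=\gamma\{y:\ a_\mu(\omega,y)\ge a_\mu(\omega,x)\}.$$

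For fixed $\omega$, this is a $p$-value: $\gamma\{x:\pi_\mu(\omega,x)\le u\}\le u$. Therefore $\int\pi_\mu(\omega,x)^{-1/2}\,d\gamma(x)\le2$.

Apply the Donsker–Varadhan inequality to the joint law of $(\Omega,X^\mu)$ and the product of its marginals. It gives

$$\tfrac12\,\mathbb E\log\frac1{\pi_\mu(\Omega,X^\mu)}\le I(\Omega;X^\mu)+\log2 .$$

The prompts are independent, so $\sum_\mu I(\Omega;X^\mu)\le I$. Set

$$t_\mu=2+\log\frac1{\pi_\mu(\Omega,X^\mu)},\qquad T=p\sum_\mu t_\mu .$$

Then $\mathbb ET\le4Q$.

*Step 2: Sum over scales.* Fix the state and the prompts, and write $\eta_\mu=a_\mu(\Omega,X^\mu)$. Let $t_0=(Q/K)^{1/(\kappa+1)}$, so that $t_0\le Q$. The indices with $t_\mu>t_0$ contribute at most $T/t_0$ to $p\sum_\mu\eta_\mu$.

For $t\in\{2,4,8,\dots\}$ with $t\le t_0$, let

$$J_t=\{\mu:\ \eta_\mu>0,\ t\le t_\mu<2t\}.$$

Then $p|J_t|\le T/t$, and Lemma D.1 applies to $J_t$ with parameter $2t$. By Cauchy–Schwarz,

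$$p\sum_{\mu\in J_t}\eta_\mu\le\sqrt{p|J_t|}\,\Big(p\sum_{\mu\in J_t}\eta_\mu^2\Big)^{1/2}\le C\sqrt{TKt_0^{\kappa-1}}\,(\log Q)^{\kappa/2}.$$

There are at most $C\log Q$ such scales. Prompts outside $\mathbb B$ contribute at most $1$ to $\mathbb E\,\mathrm{Sel}_p$. Taking expectations and using $\mathbb E\sqrt T\le2\sqrt Q$, we obtain

$$\mathbb E\,\mathrm{Sel}_p\le1+\frac{4Q}{t_0}+C\sqrt{QKt_0^{\kappa-1}}\,(\log Q)^{1+\kappa/2}.$$

Both $Q/t_0$ and the square root equal $K^{1/(\kappa+1)}Q^{\kappa/(\kappa+1)}$. ∎

**Proof of Corollary 3.2.** If $I+m\ge m^2$, there is nothing to prove. Otherwise $\log Q\le C\lambda$, and Theorem 3.1 gives $m^2\le CW\lambda^4Q$. Finally, $Q\le3(I+m)$. ∎

## E. Proof of the Mask Bound

Let $S$ be the supremum of $\mathrm{Sel}_p$ over all mask schemes. It is a continuous function of the prompts, because the parameter set is compact and there are finitely many systems of masks.

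*Step 1: Remove heavily shared weights.* For an open coordinate $i$, let $O_i=\{\mu:i\in M_\mu\}$ be its set of owners. Put $k_0=\lceil\log(Pm)/p\rceil$. If $|O_i|>k_0$, then

$$\mathbb P(U\cap O_i=\emptyset)\le e^{-pk_0}\le\frac1{Pm}.$$

For every such $i$, set $\Theta_i=\Theta_i'$ and remove $i$ from all masks. This alters $f_U$ with probability at most $1/m$ over $U$. Since

$$\mathrm{Sel}_p=\frac1{1-p}\sum_\mu\mathbb E_U[\epsilon_\mu R_\mu(f_U,X^\mu)],$$

selectivity changes by at most $2$.

*Step 2: Round.* Round the open coordinates of $\Theta$ and $\Theta'$ toward zero on a grid of mesh $e^{-C\lambda}$. This preserves the class. By Lemma B.1(a), every score on $\mathbb B$ changes by at most $1/m$. So selectivity changes by at most $1$ plus the number of prompts outside $\mathbb B$. That number has expectation at most $1$.

*Step 3: Count.* The resulting scheme is specified by two grid values and at most $k_0$ owners for each open coordinate. It therefore belongs to a fixed finite list, whose size has logarithm at most

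$$P\big(C\lambda+k_0\log(m+1)\big)\le CP\lambda^2/p .$$

Let $\Omega$ be the first scheme in this list with the largest selectivity on the given prompts. This defines a mechanism with $I\le CP\lambda^2/p$. Consequently $Q\le C\lambda^2(P+pm)$ and $\log Q\le C\lambda$. Theorem 3.1 yields

$$\mathbb ES\le4+\mathbb E\,\mathrm{Sel}_p(\Omega)\le C\lambda^{\kappa+2}\,W^{\frac1{\kappa+1}}(P+pm)^{\frac\kappa{\kappa+1}}.$$

The exponent of $\lambda$ obtained here is $3$ for $\kappa=1$ and $17/4$ for $\kappa=3$.

*Step 4: Concentrate.* Changing one prompt changes $S$ by at most $2p$. McDiarmid's inequality gives

$$S\le\mathbb ES+p\sqrt{2mW\lambda}$$

with probability at least $1-e^{-W\lambda}\ge1-d^{-W}$. If $W\le P+pm$, the last term is absorbed in the claimed bound. If $W>P+pm$, the claim already follows from $S\le pm$.

*Step 5: Exact schemes.* With nonzero residuals, an exact scheme produces $2^m$ distinct functions from at most $2^P$ parameter vectors. So $m\le P$. Now take $p=1/2$ and the scores displayed in Section 2, for which $\mathrm{Sel}_{1/2}=m/2$. This proves Theorem 3.3. ∎

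## F. The Constructions

In all three constructions, the first $r$ heads and the linear readout compute $f^\star$. We describe the added correction.

**Lemma F.1 (Gates).** Take at most $s\le N/4$ independent standard Gaussian vectors $z_i\in\mathbb R^N$. With probability at least $1-e^{-N/32}$, the following holds for every $y$. The system $\langle w,z_i\rangle=y_i$ is solvable, and its minimum-norm solution satisfies

$$\|w\|\le4\|y\|_2/\sqrt N .$$

If also $\|y\|_\infty\le2$, then an independent standard Gaussian $z$ has $\langle w,z\rangle\ge1$ with probability at most $e^{-N/(128s)}$.

*Proof.* The least singular value of the matrix with rows $z_i$ is at least $\sqrt N-\sqrt s-u$ with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $u=\sqrt N/4$. For the last claim, use $\|w\|^2\le64s/N$ and the Gaussian tail bound. ∎

Each gate below depends only on the prompts of its own group. The last claim therefore applies both to prompts of other groups and to a fresh input.

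**Proof of Theorem 3.4.** Write $N=d_\perp$ and $Z_\mu=Z(X^\mu)$. Given a group size $s$, partition the facts into at most $\min\{m,\,m/s+2\}$ groups $G$. Each has at most $s$ members, whose residuals share a sign $\chi_G$.

*(i)* Let $w_G$ be the minimum-norm solution of $\langle w_G,Z_\mu\rangle=1+|\delta_\mu|$ for $\mu\in G$. Use the unit

$$\chi_G\,\sigma(\langle w_G,Z\rangle-1).$$

It equals $\delta_\mu$ on its own group. By Lemma F.1 and a union bound, all units vanish on all prompts outside their groups, except with probability $Cm^2e^{-N/(128s)}$.

On a fresh input, a unit is bounded by $4\|Z\|$ and is nonzero with probability at most $e^{-N/(128s)}$. By Cauchy–Schwarz, its squared $L^2$ norm is at most $CNe^{-N/(256s)}$. The triangle inequality in $L^2$ gives the risk bound.

*(ii)* Take $s=\lfloor\sqrt{N/8}\rfloor$. Since $N\ge2500$, we have $s\ge\sqrt N/3$. Divide the coordinates into $s$ *value blocks* of size $4s$ and a *gate block* of size at least $N/2$. Within each group, give the facts distinct value blocks.

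For each group $G$, choose the following minimum-norm vectors:

- $w_G$, supported on the gate block, with $\langle w_G,Z_\mu\rangle=2$ for all $\mu\in G$;
- for each $\mu\in G$, a vector $v_\mu$ supported on its value block, with $\langle v_\mu,Z_{\mu'}\rangle=\mathbf 1\{\mu'=\mu\}$ for all $\mu'\in G$.

By Lemma F.1 and a union bound, outside an event of probability $Cm^2e^{-c\sqrt N}$, these vectors exist and satisfy the conclusions of that lemma, and moreover

$$\|v_\mu\|\le2/\sqrt s,\qquad\|Z_\mu\|\le2\sqrt N,\qquad\langle w_G,Z_\mu\rangle\le1\ \ \text{for }\mu\notin G .$$

Put $v_{G,U}=\sum_{\mu\in G\setminus U}|\delta_\mu|v_\mu$. The summands have disjoint supports, so $\|v_{G,U}\|\le2$ for every $U$. Define

$$g_{G,U}(Z)=\chi_G\,\sigma\Big(4\sqrt N\big(\langle w_G,Z\rangle-2\big)+\langle v_{G,U},Z\rangle\Big).$$

The network has one unit $g_{G,\emptyset}$ for each group, with parameters of size $O(\sqrt N)$. For $\mu\in G$, let $M_\mu$ be this unit's input weights on the value block of $\mu$. Zeroing the masks of $U$ turns the unit into $g_{G,U}$.

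For $\mu\in G$, the gate term is zero at $Z_\mu$, so

$$g_{G,U}(Z_\mu)=\delta_\mu\mathbf 1\{\mu\notin U\}.$$

Whenever $\langle w_G,Z\rangle\le1$ and $\|Z\|\le2\sqrt N$, the preactivation is at most $-4\sqrt N+4\sqrt N=0$, for every $U$. Hence the unit vanishes on all other prompts, and the scheme is exact.

A fresh input violates one of these two conditions with probability at most $Ce^{-c\sqrt N}$. Also $|g_{G,U}(Z)|\le C\sqrt N\|Z\|$. As in (i), the excess risk is at most $Cm^2N^2e^{-c\sqrt N}$, uniformly in $U$. Decreasing $c$ absorbs the factor $N^2$. ∎

**Proof of Theorem 3.5.** A head with $q=(0,e_L)$, $k=(w,-e_1)$ and $v=(0,e_1)$ computes $\psi(\langle w,x_1\rangle-1)$.

Partition the facts into $\lceil m/s\rceil$ groups of size at most $s$. Give the facts of each group distinct positions $\ell(\mu)\in[s]$. By continuity, $\psi$ takes every value of $[0,1]$ on $[0,1]$. So Lemma F.1, with targets in $[1,2]$, supplies three heads for each group $G$ such that

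$$A_{G,i}(X^\mu)=\mathbf 1\{\mu\in G\}\,\big(\ell(\mu)/s\big)^i\qquad(i=0,1,2;\ \mu\in[m]).$$

This fails with probability at most $Cm^2e^{-d/(128s)}$.

Put $T_i=\sum_GA_{G,i}$. Let $\delta_{G,\ell}$ be the residual at position $\ell$ of group $G$, or zero if that position is empty. For each $\ell\in[s]$ and $\chi\in\{\pm1\}$, use the unit

$$\chi\,\sigma\Big(\sum_G(\chi\delta_{G,\ell})_+A_{G,0}-\big(s^2T_2-2s\ell\,T_1+\ell^2\big)\Big).$$

All parameters are $O(s^2)$. At a prompt $X^\mu$ with $\mu\in G$, the preactivation equals

$$(\chi\delta_{G,\ell})_+-(\ell(\mu)-\ell)^2 .$$

This is nonpositive unless $\ell=\ell(\mu)$. The two units with $\ell=\ell(\mu)$ sum to $\delta_\mu$.

Let $M_\mu$ be the single weight from $A_{G,0}$ to the unit $(\ell(\mu),\operatorname{sign}\delta_\mu)$, with $\operatorname{sign}0=1$. Zeroing it replaces $\delta_\mu$ by $0$ in the construction. The scheme is therefore exact.

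If all the new heads vanish at an input, every preactivation equals $-\ell^2$, and the correction is zero for every $U$. At a fresh input, some new head is nonzero with probability at most $3me^{-d/(128s)}$. The correction is always bounded by $(md)^C\|x_1\|$. Cauchy–Schwarz gives the risk bound. ∎

**Proof of Corollary 3.6.** Here $P\le Cd^2$. Every exact scheme has $m\le P$, by the counting argument in Appendix E, Step 5. So we may assume $\lambda\le C\log d$, and Theorem 3.3 gives the other two upper bounds.

For achievability, use Theorem 3.4 with $d_\perp=d-3r$; it applies in particular to $\psi(u)=u$. In Theorems 3.4(i) and 3.5, take $s=\lfloor d/(C\log d)\rfloor$ with $C$ large. ∎

## References

[FL] *Bayes-Optimal Coexistence via Fact Localizability in Trainable-Feature Decoder-Only Transformers.* Manuscript.

Baum, E. (1988). On the capabilities of multilayer perceptrons. *Journal of Complexity* 4.

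Bu, Y., Zou, S., and Veeravalli, V. (2020). Tightening mutual information-based bounds on generalization error. *IEEE Journal on Selected Areas in Information Theory* 1.

Bubeck, S., Eldan, R., Lee, Y. T., and Mikulincer, D. (2020). Network size and size of the weights in memorization with two-layers neural networks. *NeurIPS*.

Cherapanamjeri, Y., et al. (2025). The space complexity of learning-unlearning algorithms. *COLT*.

Cloud, A., et al. (2024). Gradient routing: masking gradients to localize computation in neural networks. arXiv:2410.04332.

Davidson, K., and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. I.

Farné, G., Boncoraglio, F., and Zdeborová, L. (2026). The rules-and-facts model for simultaneous generalization and memorization in neural networks. arXiv:2603.25579.

Garcia, R., et al. (2026). MLPs are Hebbians: constructing efficient fact-storing MLPs for transformers. arXiv:2607.10034.

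Ghazi, B., et al. (2023). Ticketed learning–unlearning schemes. *COLT*.

Ghosal, G., Maini, P., and Raghunathan, A. (2026). Natively unlearnable large language models. arXiv:2606.13873.

Klartag, B., and Regev, O. (2011). Quantum one-way communication is exponentially stronger than classical communication. *STOC*; arXiv:1009.3640.

Maini, P., et al. (2023). Can neural network memorization be localized? arXiv:2307.09542.

Nichani, E., Lee, J. D., and Bietti, A. (2024). Understanding factual recall in transformers via associative memories. Preprint.

Radić, L., Singhal, V., and Sanyal, A. (2026). Why forget-only unlearning needs memorization. arXiv:2610.10519.

Wang, Z., and Jiang, H. (2026). How programmable is a neural network? A theory of sparse weight editing. arXiv:2612.41978.

Yun, C., Sra, S., and Jadbabaie, A. (2019). Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. *NeurIPS*.
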